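# A Short Proof of the Harmonic Bound for Greedy Set Covering

Claude

*Autonomous unpublished manuscript*

The greedy algorithm for unweighted set covering is analyzed on families whose sets have at most $k$ elements. Johnson showed that its worst case ratio is exactly $1 + 1/2 + \cdots + 1/k$. A proof of the upper bound is given which follows only one quantity, the number of uncovered points. If the optimum is $m$, this number must fall through at most $k$ intervals of length $m$, and it crosses the $j$th lowest at a speed of at least $j$ points per iteration. The same argument shows that the ratio can be attained with optimum $m$ if and only if each of $1, \ldots, k$ divides $m$.

## 1. INTRODUCTION

Johnson in [3] analyzed heuristics for several hard optimization problems, among them the following.

SET COVERING: From a finite family of finite sets, select as few sets as possible having the same union as the whole family.

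The greedy algorithm keeps selecting a set with the most uncovered points. Theorem 4 of [3] says that, when no set has more than $k$ elements, its worst case ratio to the optimum is exactly

$$H_k = 1 + 1/2 + \cdots + 1/k.$$

The original proof is an induction over configurations of the algorithm. Lovász [4] obtained the upper bound by adding $k$ inequalities with suitable multipliers. Chvátal [1] obtained it, for weighted sets as well, by putting prices on the points and bounding the total price of each set. The price argument has become the standard one (see [7] for a survey), and the recent short proof in [2] is of this kind.

There is a more direct argument, which only counts uncovered points. In its textbook form [6, Chapter 2], however, it gives the harmonic number of the size of the ground set instead of $H_k$. This paper shows that counting uncovered points gives $H_k$ exactly, once one uses the fact that an iteration covers a whole number of them. The proof needs no induction, multipliers, or prices, and it does not follow the individual sets of an optimal solution.

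The ingredients have earlier sources. Inequality (3.1) below is standard and underlies [4]. Rounding it up to an integer is the basis of Slavík's analysis [5] in terms of the size of the ground set. Integrating along the points in the order they are covered is a device Johnson used for a different problem, with bound $1+\ln k$ [3, Theorem 6]. The lower bound example is also his. Our contribution is the short derivation of $H_k$ from these ingredients. We have not seen it in print, although an argument of this length could be folklore.

Section 2 fixes the notation. Section 3 proves the theorem, using no outside result, and draws some consequences. Section 4 compares the proof with the earlier ones.

## 2. THE PROBLEM AND THE ALGORITHM

An input is a finite family $F$ of finite sets, whose union $T$ we assume to be nonempty. A *subcover* is a subfamily with union $T$, and $F^*$ denotes the least number of sets in a subcover. As in [3], $\mathrm{SC}(k)$ is the problem restricted to inputs whose sets have at most $k$ elements, and $C1$ is the following algorithm.

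1. Start with $\mathrm{SUB} = \varnothing$ and $\mathrm{UNCOV} = T$.
2. If UNCOV is empty, output SUB and stop.
3. Pick any $S \in F$ for which $|S \cap \mathrm{UNCOV}|$ is largest.
4. Put $S$ into SUB, delete its points from UNCOV, and return to Step 2.

An *iteration* is one execution of Steps 3 and 4. Its *gain* is the number of points it deletes, which is a positive integer. Each iteration adds one new set to SUB.

Let $C1(F)$ be the largest size of the output over all ways of breaking ties in Step 3. Let $R[C1, \mathrm{SC}(k)](n)$ be the largest value of $C1(F)/F^*$ over the inputs of $\mathrm{SC}(k)$ that can be written with at most $n$ symbols.

## 3. THE HARMONIC BOUND

**THEOREM 1** (Johnson [3, Theorem 4]). *Let $k \geq 1$. Then $R[C1, \mathrm{SC}(k)](n) \leq H_k$ for every $n > 0$, and equality holds once $n$ is large enough.*

*Proof.* We begin with Johnson's example. Let $m$ be a positive common multiple of $1, \ldots, k$, and arrange $km$ points in $k$ rows and $m$ columns. Cut row $j$ into $m/j$ blocks of $j$ points, as in Fig. 1, and let $F$ consist of the columns and the blocks. The columns form a subcover, and $km$ points cannot be covered by fewer than $m$ of the sets, so $F^* = m$.

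```
row 3   [o  o  o][o  o  o]
row 2   [o  o][o  o][o  o]
row 1   [o][o][o][o][o][o]
```

FIG. 1. The case $k = 3$, $m = 6$. Six columns suffice, but $C1$ may take the eleven blocks.

Once the rows above row $j$ are covered, no set has more than $j$ uncovered points. Hence $C1$ may take all the blocks, row by row from the top, and there are $mH_k$ of them. The ratio is therefore at least $H_k$ as soon as $n$ is large enough to write down this input.

For the upper bound, take any input $F$ of $\mathrm{SC}(k)$ and any run of $C1$ on it. Put $m = F^*$, so that $|T| \leq km$. Suppose an iteration begins with $u$ uncovered points and has gain $g$. Some $m$ sets cover these $u$ points, and by Step 3 none of them contains more than $g$ of the points. Thus

$$u \leq mg. \tag{3.1}$$

Let each iteration last one unit of time, during which a counter $x$ falls from $u$ to $u-g$ at the constant speed $g$. Whenever $x > (j-1)m$, (3.1) gives $g > j-1$, so the speed, being an integer, is at least $j$. The counter therefore spends time at most $m/j$ in the interval $((j-1)m,\ jm]$. It starts no higher than $km$ and stops at $0$, so the total time, which is the number of sets chosen, is at most

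$$m/1 + m/2 + \cdots + m/k = mH_k. \qquad\blacksquare$$

*Remark.* The upper bound can be written in one line. For $0 < x \leq |T|$, let $g(x)$ be the gain of the iteration for which $u - g < x \leq u$. Then

$$|\mathrm{SUB}| = \int_0^{|T|} \frac{dx}{g(x)} \leq \int_0^{km} \frac{dx}{\lceil x/m \rceil} = mH_k.$$

Using $\max(1, x/m)$ in place of $\lceil x/m \rceil$ would give the familiar weaker bound $m(1+\ln k)$.

The proof used only (3.1) and $|T| \leq km$. Two stronger statements therefore follow with no further work, and we claim neither as new.

First, for an arbitrary input we may replace $k$ by $\lceil |T|/F^* \rceil$, whatever the size of the largest set.

Second, $m$ need not be an integer. Give the sets of an input of $\mathrm{SC}(k)$ multiplicities $y_S \geq 0$ such that the sets containing any one point have total multiplicity at least 1, and put $m = \sum_S y_S$. Then

$$|T| \leq \sum_S y_S\,|S| \leq km, \qquad u \leq \sum_S y_S\,|S \cap \mathrm{UNCOV}| \leq mg.$$

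So $C1(F) \leq mH_k$ for every such fractional cover, which is the theorem of Lovász [4].

The proof also shows why the example has to be so large.

**THEOREM 2.** *Let $k, m \geq 1$ be integers. There is an input $F$ of $\mathrm{SC}(k)$ with $F^* = m$ and $C1(F) = mH_k$ if and only if each of $1, \ldots, k$ divides $m$. Every such input has exactly $km$ points.*

*Proof.* If the divisibility condition holds, the example above is such an input.

Conversely, suppose a run takes time $mH_k$. Then for every $j \leq k$ the counter spends time exactly $m/j$ in the $j$th interval. It must therefore cross the whole of that interval, at speed exactly $j$. In particular $|T| = km$. The speed is constant during an iteration, so no iteration straddles two intervals. The $j$th interval, of length $m$, is thus crossed by a whole number of iterations of gain $j$, and $j$ divides $m$. $\blacksquare$

## 4. COMPARISON WITH EARLIER PROOFS

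The price argument is the shortest earlier proof known to us. It has three parts.

1. Give each point the price $1/g$, where $g$ is the gain of the iteration that covers it. The prices add up to $|\mathrm{SUB}|$.
2. Bound this sum by a double sum, over the sets $S$ of an optimal subcover and the points of each $S$.
3. For each such $S$, order its points by the time they are covered. Show that the $i$th from the end has price at most $1/i$, and sum.

An equivalent form shows that the sum of $H_{|S \cap \mathrm{UNCOV}|}$ over the optimal sets drops by at least 1 in each iteration. This is in essence Lemma 2 of [3].

In both forms, each optimal set must be followed through the run. In Section 3 the double sum and the separate orderings disappear. The optimal subcover enters only through its size, and what remains is the time taken by a single counter.

Lovász's proof is the closest to ours, since it too starts from (3.1). Let $t_j$ be the number of iterations with gain $j$. One first observes that the gains never increase, and deduces that

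$$t_1 + 2t_2 + \cdots + jt_j \leq jm, \qquad 1 \leq j \leq k.$$

One then multiplies the $j$th inequality by $1/(j(j+1))$ for $j < k$, multiplies the last by $1/k$, adds, and evaluates the resulting telescoping sums. A termwise bound is not available, because $t_j \leq m/j$ is false in general: for $m$ disjoint sets of size $k$ we have $t_k = m$. Dividing the run according to the value of the counter, instead of the gain, makes the termwise bound true. Neither the monotonicity of the gains nor the multipliers are then needed.

## 5. CONCLUSION

The harmonic bound for unweighted set covering follows from one pigeonhole inequality and the integrality of the gains. Each term $m/j$ bounds the time spent on one stretch of the run, and in the extremal example it is exactly the time spent on row $j$.

The earlier proofs were already short, so the saving over the best of them is a matter of a few steps. The price argument also gives more: it handles weighted sets, and it bounds the contribution of each optimal set separately. Our argument does neither. With weights, the number of points covered per unit of cost need not be an integer, and the rounding step fails. Can some other single counter give the bound $H_k$ in that case?
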